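# Submodular Cost Set Cover in Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set cover with a nonlinear cost when the $k$ covering constraints arrive online in uniformly random order. For every nonnegative submodular cost on $n$ sets, known in advance, we give an $O(\log(nk))$-competitive algorithm. This is optimal when $n$ is polynomial in $k$. For every monotone subadditive cost, we give a deterministic $O(\log(\eta k)\log^2k)$-competitive algorithm, where $\eta$ is the maximum frequency. Neither algorithm runs in polynomial time, and in the value oracle model no algorithm with such ratios can. For submodular costs, however, a polynomial-time offline $\alpha$-approximation for subinstances yields a polynomial-time online ratio of $O(\alpha\log n\log k)$. The random order is essential: in adversarial order, a matroid rank function with $n=O(k^4)$ forces a ratio of $\Omega(k^{1/3})$, even with unlimited computation.

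## 1. Introduction

Consider a finite set $N$ with $n$ elements and a nonnegative function $\rho$ on its subsets with $\rho(\emptyset)=0$. The function is *submodular* if $\rho(X\cup Y)+\rho(X\cap Y)\le\rho(X)+\rho(Y)$ always holds. It is *subadditive* if $\rho(X\cup Y)\le\rho(X)+\rho(Y)$ always holds, and *monotone* if $X\subseteq Y$ implies $\rho(X)\le\rho(Y)$.

Submodular functions can be minimized in strongly polynomial time [15, 21], but covering constraints change the picture. For set cover with a submodular cost and $k$ constraints, Iwata and Nagano [16] obtained two approximation factors. One is the maximum frequency $\eta$. The other is $k$, achieved by satisfying each constraint separately. They also proved that polynomially many oracle calls cannot achieve $o(k/\ln^2k)$, even for edge cover. Goel, Karande, Tripathi, and Wang [7] obtained related bounds. Thus the logarithmic guarantee for linear costs is lost.

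This barrier concerns finding a cheap cover. When constraints arrive online there is a second difficulty, since choices must be made before the other constraints are known. For linear costs, Alon *et al.* [1] achieved the ratio $O(\log n\log k)$ in adversarial order, and Gupta, Kehne, and Levin [10] achieved $O(\log(nk))$ in random order. For monotone submodular costs, Koufogiannakis and Young [18] gave an $\eta$-competitive algorithm.

We show that in random order the second difficulty costs only a logarithmic factor for all submodular costs, and a polylogarithmic factor for all monotone subadditive costs. The problems are as follows.

**Online Submodular Cost Set Cover:**

Let $U$ be a set of $k$ *requests*. Each request $u$ has a nonempty set $N_u\subseteq N$, and different requests may have the same set. Put $\eta=\max_u|N_u|$. A set $X\subseteq N$ *covers* $W\subseteq U$ if it meets $N_u$ for every $u\in W$. Let $\mathrm{OPT}(W)$ be the minimum cost of a cover of $W$, and put $\mathrm{OPT}=\mathrm{OPT}(U)$.

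The cost $\rho$ is nonnegative and submodular. The algorithm knows neither $U$ nor $k$, and learns $N_u$ when $u$ arrives. It maintains sets $X_1\subseteq X_2\subseteq\cdots$, where $X_t$ covers the set $U_t$ of the first $t$ requests. It is *$\gamma$-competitive in random order* if $\mathbf E[\rho(X_k)]\le\gamma\,\mathrm{OPT}$ for every $U$ presented in uniformly random order. We assume $n,k\ge2$.

**Online Subadditive Cost Set Cover:**

The requests and the rules are the same, but the cost is an arbitrary monotone subadditive function.

**Set Cover with One Sample:**

The requests $u_1,\dots,u_k$ are drawn independently from unknown distributions and arrive in this order. The algorithm first receives one independent sample $v_t$ from each distribution. Its expected cost is compared with $\mathbf E[\mathrm{OPT}]$. Here $\eta$ bounds $|N_u|$ over all possible requests.

Our first result is an $(8\ln(nk)+28)$-competitive algorithm in random order for submodular costs, when $N$ and $\rho$ are known in advance (Theorem 5). A lower bound of $\Omega(\log k)$ holds already for linear costs with $n=\Theta(k)$ [10, Theorem 5.1]. For $n$ polynomial in $k$, submodularity therefore changes the optimal ratio by at most a constant factor.

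Our second result removes submodularity. A deterministic first-fit rule is $O(\log(\eta k)\log^2k)$-competitive in random order for every monotone subadditive cost (Theorem 11). It evaluates the cost only on elements that have already appeared. The same argument gives polylogarithmic ratios in random order for load balancing under an arbitrary monotone norm, and for graph coloring with a known number of vertices. For subadditive costs and $\eta\le k$, we also prove a lower bound of $\Omega((\log k/\log\log k)^2)$ (Theorem 18).

Both algorithms solve offline problems exactly and may take exponential time. Superpolynomially many oracle calls are unavoidable: shuffling the constraints turns an online algorithm into an offline one, to which the bound of [16] applies. For submodular costs we give an efficient reduction in the opposite direction. It turns an offline $\alpha$-approximation for subinstances into an $O(\alpha\log n\log k)$-competitive algorithm in random order (Theorem 7). We obtain corresponding results with one sample (Corollaries 8 and 12).

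Adversarial order behaves differently. Hoppenworth, Long, Mahabadi, and Tarnawski [14] recently proved a superpolylogarithmic lower bound for weighted coverage costs. We prove a polynomial lower bound for matroid rank functions (Theorem 15).

Several of our ingredients have predecessors.

- The potential in §3.2 follows the learn-or-cover method of [10]. Gupta, Molinaro, and Russo [12] related that method to online learning. Our contribution there is the learning inequality for submodular costs (Lemma 4).
- Sums of entropies over scales appear in Bubeck *et al.* [4]. Charging loss to information gain appears in Russo and Van Roy [20].
- Buying a solution for a sample follows Garg *et al.* [6]. Linear set cover with stochastic requests was treated in [8, 11].
- Our counting arguments use Occam's razor [3] and the symmetrization of Vapnik and Chervonenkis [23].
- The rule in §4 keeps partial solutions extendable, as does Rubinstein's algorithm [19] for maximization over a known downward-closed family.

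Section 2 collects the facts about submodular functions that we need. Sections 3 and 4 treat submodular and subadditive costs, respectively. Section 5 contains the lower bounds.

## 2. Submodular Functions and Marginal Costs

We first reduce to monotone costs, using the construction in [16]. Define

$$\rho^\circ(X)=\min\{\rho(Z)\mid X\subseteq Z\subseteq N\}.$$

This function is monotone and submodular [5, §3.1]. It vanishes at $\emptyset$ and gives the same values $\mathrm{OPT}(W)$ as $\rho$. The minimizers $Z$ are closed under intersection, and we write $X^\circ$ for the smallest one. Both $\rho^\circ(X)$ and $X^\circ$ can be found in polynomial time by submodular function minimization.

**Lemma 1.** *If $X\subseteq Y$, then $X^\circ\subseteq Y^\circ$.*

*Proof.* Since $X^\circ\cup Y^\circ$ contains $Y$, its cost is at least $\rho(Y^\circ)$. Submodularity gives $\rho(X^\circ\cap Y^\circ)\le\rho(X^\circ)$. The intersection contains $X$, so it equals $X^\circ$ by minimality. □

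We may therefore run an online algorithm on $\rho^\circ$ and output the nested sets $X_t^\circ$. For the rest of this section and in §3, we take $\rho$ to be monotone without loss of generality.

Write $\rho(i\mid X)=\rho(X\cup\{i\})-\rho(X)$. The *price* of a request $u$ given $X$ is

$$\kappa_X(u)=\min_{i\in N_u}\rho(i\mid X).$$

Submodularity and monotonicity give

$$\kappa_Y(u)\le\kappa_X(u)\le\mathrm{OPT}(W)\qquad(X\subseteq Y,\ u\in W).\tag{1}$$

Given $Y\subseteq N$, list its elements as $e_1,e_2,\dots$, each time choosing a remaining element of *largest* marginal cost. Ties are broken by a fixed order. Put $m_j=\rho(e_j\mid\{e_1,\dots,e_{j-1}\})$ and

$$T_\theta(Y)=\{e_j\mid m_j>\theta\}\qquad(\theta\ge0).$$

Extracting elements of large marginal value is a standard device; see, e.g., [9]. We use all thresholds at once.

**Lemma 2.** *For every $Y\subseteq N$, we have $\int_0^\infty|T_\theta(Y)|\,d\theta=\rho(Y)$. If $Y$ covers $u$, then $\kappa_{T_\theta(Y)}(u)\le\theta$ for all $\theta\ge0$.*

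*Proof.* The integral equals $\sum_jm_j=\rho(Y)$. Submodularity and the greedy choice give $m_1\ge m_2\ge\cdots$, so $T_\theta(Y)$ is a prefix of the list. The next element, if there is one, has marginal cost at most $\theta$ given this prefix. By the greedy choice, so does every element of $Y$. One of them belongs to $N_u$. □

For $x>0$, let $\lceil x\rceil_2$ be the least number $2^a\ge x$ with $a\in\mathbf Z$. Put $\lceil0\rceil_2=0$.

## 3. The Submodular Cost Set Cover Problem

We first construct a distribution over cheap covers under which the expected price of any request is bounded by a loss of entropy. We then turn it into an online algorithm, and finally give the polynomial-time reduction.

### 3.1 An entropy inequality

Fix $\beta>0$, and let $\mathcal V$ be a family of sets of cost at most $\beta$. For a distribution $P$ on $\mathcal V$, let $P_\theta$ be the distribution of $T_\theta(Y)$ when $Y\sim P$. With $H$ denoting Shannon entropy in natural logarithms, define

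$$\mathcal H(P)=\int_0^\beta H(P_\theta)\,d\theta,\qquad \Psi(\mathcal V)=\max_P\mathcal H(P).$$

The integral is a finite nonnegative combination of entropies, so the maximum is attained when $\mathcal V\ne\emptyset$. Put $\Psi(\emptyset)=-\beta$. Then $\Psi$ is monotone under inclusion.

**Lemma 3.** $\Psi(\mathcal V)\le\beta(1+\ln n)$.

*Proof.* We have $\sum_{T\subseteq N}n^{-|T|}=(1+1/n)^n\le e$. Gibbs' inequality therefore gives $H(P_\theta)\le1+\mathbf E|T_\theta(Y)|\ln n$. Integrate over $[0,\beta]$ and apply Lemma 2. □

**Lemma 4.** *Let $\mathcal V\neq\emptyset$, and let $P$ attain $\Psi(\mathcal V)$. For a request $u$, let $\mathcal V_u$ consist of the members of $\mathcal V$ that cover $u$. Then*

$$\mathbf E_{Y\sim P}\bigl[\min\{\kappa_Y(u),\beta\}\bigr]\le\Psi(\mathcal V)-\Psi(\mathcal V_u).$$

*Proof.* If $\mathcal V_u$ is empty, the right side is at least $\beta$. Otherwise, let $Q$ attain $\Psi(\mathcal V_u)$. Put

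$$G_\theta=\{T\mid\kappa_T(u)\le\theta\},\qquad p_\theta=P_\theta(G_\theta).$$

Lemma 2 gives $Q_\theta(G_\theta)=1$.

For $0<\lambda<1$, consider the distribution $R=(1-\lambda)P+\lambda Q$ on $\mathcal V$. With $D$ denoting relative entropy,

$$H(R_\theta)=(1-\lambda)\bigl[H(P_\theta)+D(P_\theta\|R_\theta)\bigr]+\lambda\bigl[H(Q_\theta)+D(Q_\theta\|R_\theta)\bigr].$$

The first relative entropy is nonnegative. Since $Q_\theta$ is supported on $G_\theta$, the second satisfies

$$D(Q_\theta\|R_\theta)\ge-\ln R_\theta(G_\theta)\ge1-R_\theta(G_\theta)=(1-\lambda)(1-p_\theta).$$

Integrate over $\theta$, use $\mathcal H(R)\le\mathcal H(P)$, and divide by $\lambda$. Letting $\lambda\to0$ gives

$$\mathcal H(P)-\mathcal H(Q)\ge\int_0^\beta(1-p_\theta)\,d\theta.$$

By (1), $\kappa_Y(u)>\theta$ implies $T_\theta(Y)\notin G_\theta$. Hence the last integral is at least $\int_0^\beta\Pr(\kappa_Y(u)>\theta)\,d\theta$, which is the required expectation. □

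### 3.2 A maximum entropy algorithm

The algorithm serves every request at its current price. It spends at most the same amount, in expectation, on a random cover of the earlier requests.

**Maximum entropy algorithm**

**Step 0:** Put $X:=\emptyset$.

**Step 1:** For the $t$-th request $u_t$, perform (1-1) to (1-3).

- **(1-1)** Put $\kappa:=\kappa_X(u_t)$, and add to $X$ an element of $N_{u_t}$ attaining this price.
- **(1-2)** Put $\beta:=\lceil\mathrm{OPT}(U_{t-1})\rceil_2$. If $\beta=0$, proceed to the next request.
- **(1-3)** Let $\mathcal V$ be the family of covers of $U_{t-1}$ of cost at most $\beta$. Draw $Y$ from a distribution attaining $\Psi(\mathcal V)$, chosen without regard to $u_t$. With probability $\min\{\kappa/\beta,1\}$, put $X:=X\cup Y$.

**Theorem 5.** *Let $\rho$ be a nonnegative submodular function with $\rho(\emptyset)=0$. If $N$ and $\rho$ are known in advance and computation is unrestricted, there is an $(8\ln(nk)+28)$-competitive algorithm in random order.*

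*Proof.* Let $\beta_t=\lceil\mathrm{OPT}(U_t)\rceil_2$. Let $a_t$ be the price paid in (1-1) for $u_t$, and put $g_t=\min\{a_t,\beta_{t-1}\}$. By subadditivity, iteration $t$ increases the cost by at most $\mathbf E[a_t+g_t]$ in expectation.

By (1), $a_t\le\beta_t$. Thus $a_t=g_t$ unless $\beta_t>\beta_{t-1}$. The powers of two below $2\,\mathrm{OPT}$ sum to at most $4\,\mathrm{OPT}$, so

$$\mathbf E[\rho(X_k)]\le2\,\mathbf E\Bigl[\sum_tg_t\Bigr]+4\,\mathrm{OPT}.\tag{2}$$

We claim that every power of two $\beta<2\,\mathrm{OPT}$ satisfies

$$\mathbf E\Bigl[\sum_{t:\,\beta_{t-1}=\beta}g_t\Bigr]\le\beta(\ln(nk)+3).\tag{3}$$

Summing (3) over $\beta$ and substituting into (2) proves the theorem.

Fix $\beta$. Let $\mathcal V_t$ be the possibly empty family of covers of $U_t$ of cost at most $\beta$, and put

$$S_t=\sum_{v\in U\setminus U_t}\min\{\kappa_{X_t}(v),\beta\}.$$

Define the increasing concave function $\varphi$ by $\varphi(s)=s$ for $s\le\beta$ and $\varphi(s)=\beta+\beta\ln(s/\beta)$ for $s>\beta$. Our potential is

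$$\Pi_t=\Psi(\mathcal V_t)+\varphi(S_t).$$

Neither term ever increases. By Lemma 3 and $S_0\le k\beta$, we have $\Pi_0\le\beta(\ln(nk)+2)$. Also $\Pi_k\ge-\beta$.

Condition on a history of the first $t-1$ iterations with $\beta_{t-1}=\beta$. Write $S=S_{t-1}$ and $r=k-t+1$. The request $u_t$ is uniform among the $r$ remaining requests, so $\mathbf E[g_t]=S/r$. To prove (3), it suffices to show that the expected decrease of the potential is at least $S/r$.

(i) Suppose that $S\le\beta$. Since $S_t\le S-g_t$ and $\varphi$ is the identity on $[0,\beta]$, the second term alone gives the decrease.

(ii) Suppose that $S>\beta$. With $Y$ drawn as in (1-3), put

$$L=\sum_{v\in U\setminus U_{t-1}}\mathbf E_Y\bigl[\min\{\kappa_Y(v),\beta\}\bigr].$$

Lemma 4, averaged over $u_t$, gives

$$\mathbf E[\Psi(\mathcal V_{t-1})-\Psi(\mathcal V_t)]\ge L/r.\tag{4}$$

The event that $Y$ is added has probability $p=S/(r\beta)$ and is independent of $Y$. When it occurs, (1) bounds each remaining price by $\kappa_Y(v)$. Hence $\mathbf E[S_t]\le(1-p)S+pL$. By concavity,

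$$\varphi(S)-\mathbf E[\varphi(S_t)]\ge\frac\beta S\,p\,(S-L)=\frac{S-L}r.\tag{5}$$

Adding (4) and (5) gives $S/r$. □

### 3.3 A polynomial-time reduction

Serving requests separately can lose a factor of $k$. The next lemma shows that the loss becomes logarithmic after buying any cover of a random half of them.

**Lemma 6.** *Let $V$ be a fixed set of requests. Let $W\subseteq V$ be random, with $\Pr(A\cap W=\emptyset)\le2^{-|A|}$ for every $A\subseteq V$. If $Y$ is any cover of $W$, chosen with knowledge of $W$, then*

$$\mathbf E\Bigl[\sum_{v\in V}\kappa_Y(v)\Bigr]\le\mathbf E[\rho(Y)]\log_2n+3\,\mathrm{OPT}(V).$$

*Proof.* For each $T\subseteq N$, fix an ordering of $V$ by nonincreasing $\kappa_T$. Let $d(T)$ be the length of its longest prefix disjoint from $W$. Then $\Pr(d(T)\ge x)\le2^{-x}$ for $x\ge0$. Put

$$Z=\max_{T\subseteq N}\bigl(d(T)-|T|\log_2n\bigr)\ge0.$$

A union bound gives $\Pr(Z\ge z)\le2^{-z}\sum_Tn^{-|T|}\le e\,2^{-z}$. Consequently $\mathbf E[Z]\le2/\ln2<3$.

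Now take $T=T_\theta(Y)$. By Lemma 2, every member of $W$ has price at most $\theta$ given $T$. If $\kappa_Y(v)>\theta$, then $\kappa_T(v)>\theta$ by (1), so $v$ precedes all members of $W$. Thus

$$|\{v\in V\mid\kappa_Y(v)>\theta\}|\le|T_\theta(Y)|\log_2n+Z.$$

All prices are at most $\mathrm{OPT}(V)$. Integrating over $[0,\mathrm{OPT}(V)]$ and using Lemma 2 completes the proof. □

Let $\mathcal A$ be an offline algorithm that returns, for every set $W$ of requests from the instance, a cover of cost at most $\alpha\,\mathrm{OPT}(W)$.

**Theorem 7.** *For a nonnegative submodular cost, there is an algorithm with competitive ratio at most*

$$1+\lceil\log_2k\rceil\bigl(\alpha(1+\log_2n)+3\bigr)$$

*in random order. It calls $\mathcal A$ at most $\lceil\log_2k\rceil$ times and otherwise runs in polynomial time.*

*Proof.* For $j=1,2,4,\dots$, add $Y_j=\mathcal A(U_j)$ when request $j+1$ arrives. Serve every request by an element attaining its current price. The first request costs at most $\mathrm{OPT}$.

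Fix a power of two $j<k$ and condition on the set $V=U_{\min\{2j,k\}}$. Then $W=U_j$ is a uniformly random $j$-subset of $V$. Since $j\ge|V|/2$, Lemma 6 applies. Each request $v\in V\setminus W$ costs at most $\kappa_{Y_j}(v)$. The expected cost of $Y_j$ and these requests is therefore at most $(\alpha(1+\log_2n)+3)\mathrm{OPT}$. There are $\lceil\log_2k\rceil$ values of $j$. □

For example, facility location with monotone submodular opening costs has an offline $O(\log k)$-approximation [22]. Taking $N$ to be the set of facility–client pairs, we obtain a polynomial-time $O(\log n\log^2k)$-competitive algorithm in random order.

**Corollary 8.** *For a nonnegative submodular cost with one sample, a single call to $\mathcal A$ on the samples achieves the ratio $\alpha(1+\log_2n)+6$.*

*Proof.* Buy the cover $Y$ returned for the samples, and serve each request $u$ by an element attaining $\kappa_Y(u)$.

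Generate the input by drawing twice from each distribution and tossing a fair coin to decide which draw is the sample. Condition on the set $V$ of all $2k$ draws, regarded as distinct requests. The set $W$ of samples satisfies the hypothesis of Lemma 6. Finally, $\mathbf E[\rho(Y)]\le\alpha\,\mathbf E[\mathrm{OPT}]$, and subadditivity gives $\mathbf E[\mathrm{OPT}(V)]\le2\,\mathbf E[\mathrm{OPT}]$. □

## 4. The Subadditive Cost Set Cover Problem

Without submodularity, prices can increase as the solution grows, and the arguments of §3 fail. We instead build several partial solutions, each of which remains cheap.

Let $c:2^N\to[0,\infty]$ be any monotone function with $c(\emptyset)=0$. Define $\mathrm{OPT}$ using $c$, and assume it is finite. The algorithm keeps a list of growing subsets of $N$, called *bins*. It serves a request $u$ by adding an element of $N_u$ to one bin. We bound the sum of $c(B)$ over all bins $B$. When $c$ is subadditive, this also bounds the cost of their union.

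### 4.1 A first-fit algorithm

Each bin $B$ has a *budget* $\beta$, fixed at its creation. The pair $(B,\beta)$ *supports* a set $W$ of requests if some $Y\supseteq B$ covers $W$ and has $c(Y)\le\beta$. By monotonicity, it suffices to consider $Y\subseteq B\cup\bigcup_{v\in W}N_v$.

The algorithm serves requests $u_1,\dots,u_\ell$ with the help of shrinking *reference sets* $W_1\supseteq\cdots\supseteq W_\ell$ of requests that it has already seen.

**First-fit algorithm**

**Step 0:** Start with no bins.

**Step 1:** For $t=1,\dots,\ell$, perform (1-1) to (1-3).

- **(1-1)** Scan the bins in order of creation, and select the first that supports $W_t\cup\{u_t\}$. A bin that is scanned and fails the test *rejects* $u_t$.
- **(1-2)** If no bin is selected, create and select an empty bin with budget $\lceil\mathrm{OPT}(W_t\cup\{u_t\})\rceil_2$.
- **(1-3)** Take a set $Y$ witnessing that the selected bin supports $W_t\cup\{u_t\}$. Add one element of $Y\cap N_{u_t}$ to that bin.

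Since the reference sets shrink, we have the invariant

$$\text{after iteration }t,\text{ every bin supports }W_t.\tag{6}$$

In particular, the cost of a bin never exceeds its budget.

We analyze the following *paired input*. Fix pairwise disjoint subsets $V_0,V_1,\dots,V_\ell$ of $U$ with $|V_t|=2$ for $t\ge1$. Independent fair coins name the two members of $V_t$ as $u_t$ and $v_t$. Put

$$W_t=V_0\cup\{v_{t+1},\dots,v_\ell\}.$$

By (6), a bin that rejects $u_t$ would have accepted $v_t$. We show that this can happen often only if the bin is also selected often.

A *record of length* $s\ge1$ consists of a budget $\beta$, times $1\le t_1<\cdots<t_s\le\ell$, and elements $i_1,\dots,i_s\in\bigcup_{u\in U}N_u$. It describes a bin created at time $t_1$ whose content just before time $t$ is $B_t=\{i_a\mid t_a<t\}$. A record is *$d$-biased* if both of the following hold:

- $(B_t,\beta)$ supports $W_t\cup\{v_t\}$ for every $t>t_1$;
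- $(B_t,\beta)$ fails to support $W_t\cup\{u_t\}$ for at least $d$ values of $t>t_1$.

**Lemma 9.** *On a paired input, each fixed record is $d$-biased with probability at most $2^{-d}$.*

*Proof.* Reveal the coins in the reverse order $t=\ell,\ell-1,\dots,t_1+1$. The set $B_t$ is fixed by the record, and $W_t$ is known before coin $t$ is revealed. Call $t$ *critical* if $(B_t,\beta)$ supports $W_t\cup\{v\}$ for exactly one $v\in V_t$. Whether $t$ is critical is also known before its coin is revealed.

If the record is $d$-biased, there are at least $d$ critical times, and at each critical time the supported request is named $v_t$. Each such outcome has conditional probability $1/2$. The probability that it occurs at the first $d$ critical times is at most $2^{-d}$. □

**Lemma 10.** *Put $\Lambda=\lceil\log_2(4\eta k^4)\rceil$. On a paired input, the expected sum of the budgets is at most $(2(\Lambda+1)\ln k+5)\,\mathrm{OPT}$.*

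*Proof.* If $\mathrm{OPT}=0$, all budgets vanish. Otherwise, every budget is less than $2\,\mathrm{OPT}$. Call a budget, and a bin having it, *large* if it is at least $\mathrm{OPT}/k$. There are at most $k$ bins, so the other budgets sum to at most $\mathrm{OPT}$.

A large budget has at most $\log_2(2k)+1\le2k$ possible values. At most $\eta k$ elements occur in requests. Hence there are at most $2k(\eta k^2)^s$ records of length $s$ with such a budget. By Lemma 9, the probability that one of them is $\Lambda s$-biased, for some $s$, is at most

$$\sum_{s\ge1}2k(\eta k^2)^s2^{-\Lambda s}\le\frac{2k}{4k^2-1}\le\frac1k.$$

The budgets always sum to at most $2k\,\mathrm{OPT}$. This exceptional event therefore contributes at most $2\,\mathrm{OPT}$ to the expectation.

Suppose that it does not occur. Consider a large bin that is selected $s$ times and rejects $d$ requests. Since $W_{t-1}=W_t\cup\{v_t\}$, invariant (6) shows that its record is $d$-biased. Thus $d<\Lambda s$. The bin rejects at most a fraction $\Lambda/(\Lambda+1)$ of the requests that reach it.

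The requests reaching a bin are exactly those rejected by the preceding bin. At most $k$ requests reach the first bin, and at least one reaches each bin. If there are $M\ge1$ large bins, then

$$1\le k\Bigl(1-\frac1{\Lambda+1}\Bigr)^{M-1},$$

so $M\le1+(\Lambda+1)\ln k$. Their budgets sum to at most $2M\,\mathrm{OPT}$. Adding the three contributions proves the lemma. □

### 4.2 Random order

A random order yields paired inputs if we match the future with the past in reverse.

**Theorem 11.** *There is a deterministic online algorithm, with unrestricted computation, such that for every monotone $c$ the bins produced in random order satisfy*

$$\mathbf E\Bigl[\sum_Bc(B)\Bigr]=O(\log(\eta k)\log^2k)\cdot\mathrm{OPT}.$$

*It evaluates $c$ only on sets of elements occurring in requests that have arrived. In particular, it is $O(\log(\eta k)\log^2k)$-competitive for every monotone subadditive cost.*

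*Proof.* Let $w_1,\dots,w_k$ be the requests in order of arrival. Serve $w_1$ by a cheapest element in a bin of its own, at cost at most $\mathrm{OPT}$.

For $j=1,2,4,\dots$ with $j<k$, put $\ell=\min\{j,k-j\}$. Start a fresh run of the first-fit algorithm with

$$u_t=w_{j+t},\qquad W_t=\{w_1,\dots,w_{j-t}\}\qquad(t=1,\dots,\ell).$$

These reference sets do not require knowledge of $k$.

Put $v_t=w_{j+1-t}$ and $V_0=\{w_1,\dots,w_{j-\ell}\}$. Condition on $V_0$ and on the unordered pairs $\{u_t,v_t\}$. A uniform permutation is invariant under exchanging the two positions of any pair, so the run receives a paired input. Lemma 10, applied to the $\lceil\log_2k\rceil$ runs, bounds the ratio by

$$1+\lceil\log_2k\rceil\bigl(2(\Lambda+1)\ln k+5\bigr).\qquad\square$$

**Corollary 12.** *For a monotone subadditive cost with one sample, unrestricted computation achieves the ratio $O(\log(\eta k)\log k)$.*

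*Proof.* Run the first-fit algorithm once, with $W_t=\{v_{t+1},\dots,v_k\}$. Conditioned as in Corollary 8, this is a paired input on the set $V$ of $2k$ draws. Apply Lemma 10 to $V$ and use $\mathbf E[\mathrm{OPT}(V)]\le2\,\mathbf E[\mathrm{OPT}]$. □

### 4.3 Load balancing and coloring

Suppose that each of $k$ jobs offers at most $\eta$ nonnegative load vectors, one of which must be chosen on arrival. The objective is a norm of the sum of the chosen vectors. Adversarial-order guarantees are known under structural assumptions on the norm; see [17]. In random order, monotonicity suffices.

**Corollary 13.** *For every monotone norm, in any dimension, unrestricted computation achieves the ratio $O(\log(\eta k)\log^2k)$ for load balancing in random order.*

*Proof.* Let $N$ consist of the job–option pairs, and let $c(X)$ be the norm of the sum of their vectors. This function is monotone and subadditive, and the algorithm of Theorem 11 chooses one option per job. □

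The next application uses a cost that is not subadditive. In adversarial order, online coloring of $k$-vertex graphs has competitive ratio $\Omega(k/\log^2k)$ [13].

**Corollary 14.** *Let the $k$ vertices of a graph $G$ arrive in random order, each with its edges to earlier vertices. If $k$ is known and computation is unrestricted, $G$ can be properly colored online with $O(\chi(G)\log^3k)$ colors in expectation.*

*Proof.* Let $N$ consist of the pairs $(v,a)$ with $v$ a vertex and $a\in\{1,\dots,k\}$, and let $N_v$ consist of those involving $v$. Put $c(B)=\infty$ if $B$ gives two adjacent vertices a common color. Otherwise, let $c(B)$ be the number of colors in $B$. Then $c$ is monotone, $\eta=k$, and $\mathrm{OPT}=\chi(G)$. Apply Theorem 11 and give each bin its own palette. □

## 5. Lower Bounds

Both results of this section hold for randomized algorithms that know the cost function and have unlimited computation. We write $[a]=\{1,\dots,a\}$.

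**Theorem 15.** *For every even $h\ge2$, there is a matroid rank function on $n=24h^{12}$ elements for which every online algorithm has ratio at least $h/16$ on some adversarially ordered instance with $k=h^3$ requests.*

If the same requests are shuffled, Theorem 5 gives the ratio $O(\log h)$. The hard function of [16] has one planted cheap set. Here we need exponentially many, and we use the matroid construction of Balcan and Harvey [2].

**A family of nearly disjoint sets**

Put $q=24h^6$ and $N=[h]\times[h^3]\times[h^2]\times[q]$. For each $x\in[h^3]^h$, choose values $z_x(j,l)\in[q]$ and put

$$A_x=\{(j,x_j,l,z_x(j,l))\mid j\in[h],\ l\in[h^2]\}.$$

For $J\subseteq[h^3]^h$, write $A(J)=\bigcup_{x\in J}A_x$ and $\Delta(J)=h^3|J|-|A(J)|$.

**Lemma 16.** *The values $z_x(j,l)$ can be chosen so that $\Delta(J)\le h|J|$ whenever $|J|\le2h$.*

*Proof.* Choose them independently and uniformly. Fix $J$ with $1\le|J|=s\le2h$, and expose its $h^3s$ values one at a time. Each repeats an earlier element with conditional probability at most $2h/q$, and $\Delta(J)$ counts the repetitions. Thus

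$$\Pr(\Delta(J)\ge hs)\le\binom{h^3s}{hs}\Bigl(\frac{2h}q\Bigr)^{hs}\le\Bigl(\frac{2eh^3}q\Bigr)^{hs}.$$

There are at most $h^{3hs}$ choices of $J$. The total failure probability is at most $\sum_{s\ge1}(e/12)^{hs}<1$. □

**A matroid rank function**

Fix such a choice and define

$$F(X,J)=|X\cup A(J)|-(h^3-2h)|J|,\qquad \rho(X)=\min\Bigl\{\frac{h^2}4,\ \min_{|J|\le2h}F(X,J)\Bigr\}.$$

For $|J|\le2h$, Lemma 16 gives

$$F(X,J)=|X\setminus A(J)|+2h|J|-\Delta(J)\ge|X\setminus A(J)|+h|J|.\tag{7}$$

**Lemma 17.** *The function $\rho$ is a matroid rank function, and $\rho(A_x)\le2h$ for every $x$.*

*Proof.* The function is integer-valued and monotone. It vanishes at $\emptyset$ and increases by at most one when an element is added. Also $F(A_x,\{x\})=2h$.

It remains to check submodularity for two sets $X,X'$. If either has value $h^2/4$, the inequality follows from monotonicity. Otherwise, let $J,J'$ attain their values. By (7), both have size less than $h/4$, so $|J\cup J'|\le2h$. Since

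$$(X\cup A(J))\cap(X'\cup A(J'))\supseteq(X\cap X')\cup A(J\cap J'),$$

we have

$$F(X,J)+F(X',J')\ge F(X\cup X',J\cup J')+F(X\cap X',J\cap J').$$

The right side is at least $\rho(X\cup X')+\rho(X\cap X')$. □

**Proof of the adversarial bound**

PROOF OF THEOREM 15: Choose $y\in[h^3]^h$ uniformly. In round $j=1,\dots,h$, present the $h^2$ requests

$$N_u=\{(j,y_j,l,z)\mid z\in[q]\}\qquad(l\in[h^2]).$$

The set $A_y$ covers all of them, so $\mathrm{OPT}\le2h$. By averaging, it suffices to show that every deterministic algorithm has expected cost at least $h^2/8$.

At the end of round $j$, choose by a fixed rule one element held by the algorithm for each request of that round. These form a set $Z_j$ of size $h^2$, determined by $y_1,\dots,y_j$. Put

$$L_j=\{x\mid |A_x\cap Z_j|\ge2h\}.$$

We have $|L_j|\le h$. Indeed, a set $J\subseteq L_j$ of size $h+1$ would satisfy $2h|J|-h^2\le\Delta(J)\le h|J|$, which is impossible.

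Every $x\in L_{j'}$ has $x_{j'}=y_{j'}$. For $j<j'$, the value $y_{j'}$ is independent of $L_j$, so $\Pr(L_j\cap L_{j'}\ne\emptyset)\le h/h^3$. Hence the lists are pairwise disjoint with probability at least $1/2$.

Suppose that they are disjoint and that the final set $X$ has $\rho(X)<h^2/4$. Let $J$ attain this value. By (7), $|J|<h/4$, so $J$ misses some $L_j$. Then

$$\rho(X)\ge|Z_j\setminus A(J)|\ge h^2-2h|J|>h^2/2,$$

a contradiction. The algorithm therefore pays $h^2/4$ with probability at least $1/2$. □

**Subadditive costs in random order**

Finally, we show that the ratio in Theorem 11 cannot be reduced to $O(\log(\eta k))$. The construction stacks copies of a guessing game similar to the linear lower bound in [8].

**Theorem 18.** *For infinitely many $k$, there is a monotone subadditive cost for which every algorithm has ratio $\Omega((\log k/\log\log k)^2)$ in random order on some instance with $k$ requests and $\eta\le k$.*

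*Proof.* Fix $g\ge8$. Let $N$ consist of the sequences $(\tau_1,\dots,\tau_p)$ with $1\le p\le g$ and $\tau_i\in[2g]^g$. View them as the nonroot nodes of a tree. Let $c(X)$ be the least number of root-to-leaf paths whose union contains $X$. This cost is monotone and subadditive.

Choose a leaf $(\sigma_1,\dots,\sigma_g)$ uniformly. For $p,l\in[g]$, create $(4g^2)^{g-p}$ requests of *type* $(p,l)$, each with

$$N_u=\{(\sigma_1,\dots,\sigma_{p-1},\tau)\mid\tau(l)=\sigma_p(l)\}.$$

Then $\mathrm{OPT}=1$, $\eta=(2g)^{g-1}\le k$, and $\log k=\Theta(g\log g)$. Again it suffices to consider deterministic algorithms.

Call level $p$ *clean* if all its $g$ types appear before any request of a later level. The number of requests in later levels is at most $1/(2g)$ times the number of any one type $(p,l)$. A union bound shows that level $p$ is clean with probability at least $1/2$.

Condition on an order of types in which level $p$ is clean, and on all $\sigma_i$ with $i\ne p$. When type $(p,l)$ first appears, $\sigma_p(l)$ is uniform given the past. If the algorithm holds fewer than $g$ children of $(\sigma_1,\dots,\sigma_{p-1})$, it must add another with probability at least $1/2$. The final number $C_p$ of such children therefore stochastically dominates a binomial variable with parameters $g$ and $1/2$. Removing the conditioning gives $\mathbf E[C_p]\ge g/4$.

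Among these children, over all levels, those off the chosen path are pairwise incomparable. Hence

$$\mathbf E[c(X_k)]\ge\sum_{p=1}^g(\mathbf E[C_p]-1)\ge g^2/8.\qquad\square$$

For subadditive costs with $\eta\le k$, Theorems 11 and 18 leave a gap of $O(\log k\,(\log\log k)^2)$, which remains open.
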